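# Chambolle-Pock's Primal-Dual Method with Few Exact Adjoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the adjoint $A^*$ in the primal-dual method of Chambolle and Pock is replaced by a cheaper operator $V^*$, the iteration in general converges, if at all, to a biased fixed point. Often the exact adjoint is expensive rather than unavailable, so one may ask how many times it has to be applied to remove the bias.

We determine the smallest worst-case error that can be reached with $N$ applications of $A^*$ when $A$, $V^*$ and the proximal maps are not counted. The value is exact for every $N$ and every size of the mismatch, with two, one or no strongly convex functions. A corrected mismatched iteration comes arbitrarily close to it, and no randomized algorithm does better. With two or no strongly convex functions, one further application allows us to replace $\|A-V\|$ by the mean of the leading singular values of $A-V$. For strongly convex problems with compact mismatch, the optimal error therefore decays superlinearly.

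## 1 Introduction

Many reconstruction methods for inverse problems minimize a functional

$$J(x)=G(x)+F(Ax), \tag{1}$$

where $A:X\to Y$ is a bounded linear operator between real Hilbert spaces and $G,F$ are proper, convex and lower semicontinuous. Primal-dual methods look for a saddle point $u^*=(x^*,y^*)$ of
$$\mathcal L(x,y)=G(x)+\langle Ax,y\rangle-F^*(y).$$
The method of Chambolle and Pock [1] is the case $V=A$ of

$$\begin{aligned}x^{i+1}&=\operatorname{prox}_{\tau G}(x^i-\tau V^*y^i),\\ y^{i+1}&=\operatorname{prox}_{\sigma F^*}\big(y^i+\sigma A(x^{i+1}+\omega(x^{i+1}-x^i))\big).\end{aligned}\tag{2}$$

In tomography one frequently takes $V^*\neq A^*$ to save time [2]. Let $\gamma_G,\gamma_{F^*}\ge0$ be strong convexity constants of $G$ and $F^*$, and let $\gamma=\sqrt{\gamma_G\gamma_{F^*}}$. Lorenz and Schneppe [3] prove linear convergence of (2) for $\gamma^2>2\|A-V\|^2$, given a fixed point $(\hat x,\hat y)$. They bound its bias by
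$$\|\hat x-x^*\|\le\|(A-V)^*\hat y\|/\gamma_G.$$
Later work covers other splittings and weaker assumptions, again with a biased limit [4–7]. Without $A^*$, even a well-conditioned linear system may require a number of products proportional to the dimension [8]; see also [9].

In this paper we ask **how close one can get to the true solution if $A^*$ may be applied $N$ times.** The obvious approach is defect correction [10], and it can fail.

**Example 1.1 (Plain defect correction diverges).** Replace $V^*y^i$ in (2) by $V^*y^i+(A-V)^*\tilde y$, iterate to convergence, and take the dual limit as the next $\tilde y$. Let $X=Y=\mathbb R$, $G=F=\frac12|\cdot|^2$, $A=1$ and $V=-\frac13$. The inner iteration converges for $\omega=1$ and small $\tau=\sigma$, as the proof of Lemma 2.2 shows. Its limit solves $x-\frac13y+\frac43\tilde y=0$ and $y=x$, so $y=-2\tilde y$. Since $y^*=0$, every exact adjoint doubles the error.

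A *method with $N$ exact adjoints* is a possibly randomized algorithm that is given $G$, $F$, $V$, the constants in the assumptions and a bound $L\ge\|A\|+\|A-V\|$. It accesses $A$ through at most $M$ products with $A$ or $A^*$, of which at most $N$ are with $A^*$. The number $M$ may depend in any way on $N$, $L$ and the constants, but not on the dimension, since otherwise one could read off a matrix column by column. The *optimal error* is the infimum, over all methods, of the worst-case expected error.

We consider three settings.

- **(a)** $\gamma>0$ and $\gamma_G\|x^*\|^2+\gamma_{F^*}\|y^*\|^2\le R^2$. The error is $\sqrt{\gamma_G}\,\|x-x^*\|$.
- **(b)** $\gamma_G>0=\gamma_{F^*}$, and some saddle point satisfies $\|x^*\|^2/R_x^2+\|y^*\|^2/R_y^2\le1$. The error is $\|x-x^*\|$.
- **(c)** $\gamma_G=\gamma_{F^*}=0$, $F$ is $R_y$-Lipschitz, and $J$ has a minimizer with $\|x^*\|\le R_x$. The error is $J(x)-J(x^*)$.

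For $\delta>0$ put
$$\rho=\frac{\delta}{\gamma+\sqrt{\gamma^2+\delta^2}}=e^{-\operatorname{arsinh}(\gamma/\delta)}.$$

**Theorem 1.2.** *Let $N\ge0$. On the problems with $\|A-V\|\le\delta$, the optimal error with $N$ exact adjoints equals*

$$\text{(a)}\ \ \frac{\delta}{\sqrt{\gamma^2+\delta^2}}\,\rho^NR,\qquad \text{(b)}\ \ \frac{\delta R_y}{\gamma_G\,\theta_N},\qquad \text{(c)}\ \ \frac{\delta R_xR_y}{N+1}.$$

*Here $\theta_0^2=1+\big(\frac{\delta R_y}{\gamma_GR_x}\big)^2$ and $\theta_{k+1}^2=1+(1+\theta_k)^2$, so that $\theta_N\ge N+1$ and $\theta_N/N\to1$.*

These values do not depend on $\|A\|$, and $\delta$ need not be small. The second result shows that a few large singular values $s_j(A-V)$ do little harm.

**Theorem 1.3.** *Let $N\ge1$, $\epsilon>0$, and assume only that*

$$\frac1N\sum_{j=1}^Ns_j(A-V)\le\delta.\tag{3}$$

*A deterministic method with $N$ exact adjoints reaches the error $(1+\epsilon)\rho^NR$ in setting (a) and $(1+\epsilon)\delta R_xR_y/N$ in setting (c).*

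*No deterministic method with $N-1$ exact adjoints guarantees less than $\rho^NR$ and $\delta R_xR_y/N$, respectively. This holds even if $A-V$ has exactly $N$ nonzero singular values, all equal to $\delta$.*

A bound $\Delta$ on the Schatten $p$-norm of $A-V$ gives (3) with $\delta=\Delta N^{-1/p}$, and the mismatch in the lower bound has exactly this norm. For every Schatten norm, the deterministic number of exact adjoints is thus determined up to one.

The closest earlier results come from outside the mismatch literature. The sliding methods of [11, 12] solve a monotone equation with $O((1+\delta/\gamma)\log\frac1\varepsilon)$ or $O(\delta/\varepsilon)$ evaluations of an expensive $\delta$-Lipschitz part. They assume that the cheap part is monotone, which the coupling through $A$ and $V^*$ in general is not, and their bounds hold up to constants. Karmarkar, O'Carroll and Sidford [13, Theorem 1.5] use low-rank updates to obtain the order of Theorem 1.3(c) for Schatten norms and $V=0$, counting products with both $A$ and $A^*$. Singular value bounds for superlinear convergence are classical for linear equations [14]. The lower bounds in [11, 15, 16] also charge for forward products or full gradients, so they do not apply when $A$ is free.

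Our methods borrow the correction step of Tseng [17], the relative error test and separating hyperplanes of Solodov and Svaiter [18], and the idea from [13] of updating the model when a step fails. The hard problems combine chain constructions as in [15, 16] with a Haar conditioning argument related to [8].

Section 2 provides the reformulation and the technical estimates. Sections 3 and 4 prove the upper and the lower bounds. Section 5 discusses two examples, and Section 6 concludes.

We write $E=A-V$, $u=(x,y)$, $\Gamma=\operatorname{diag}(\gamma_GI,\gamma_{F^*}I)$ and $\|u\|_T^2=\langle Tu,u\rangle$. By Ky Fan's maximum principle, (3) says that
$$\sum_j\langle Ee_j,f_j\rangle\le N\delta$$
for all orthonormal systems $(e_j)$, $(f_j)$ with at most $N$ elements. For noncompact $E$ we take this as the meaning of (3).

## 2 Preliminaries

Between two exact adjoints we run (2) on a regularized problem. This section sets up that problem and shows that a dimension-independent number of steps suffices.

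### 2.1 Subdifferential reformulation

The saddle points are the zeros of
$$H(u)=\big(\partial G(x)+A^*y,\ \partial F^*(y)-Ax\big).$$
For $r\in H(u)$, strong monotonicity gives

$$\langle r,u-u^*\rangle\ge\|u-u^*\|_\Gamma^2,\tag{4}$$

and the subgradient inequalities give $\langle r,u-u'\rangle\ge\mathcal L(x,y')-\mathcal L(x',y)$.

In setting (c), the domain of $F^*$ lies in the ball of radius $R_y$, and $\mathcal L(x^*,y)\le J(x^*)$. Hence, for $r_k\in H(u_k)$ and weights $h_k\ge0$ with positive sum, the weighted mean $\bar x$ of the $x_k$ satisfies

$$J(\bar x)-J(x^*)\le\sup_{u'=(x^*,y'),\ \|y'\|\le R_y}\frac{\sum_kh_k\langle r_k,u_k-u'\rangle}{\sum_kh_k}.\tag{5}$$

Fix a center $\tilde u=(\tilde x,\tilde y)$, a test operator $Z=\operatorname{diag}(\varphi I,\psi I)$ with $\varphi,\psi>0$, a step length $t>0$, and an operator $W$ whose adjoint we can apply. The *inner problem* is to find $u$ and a small $\xi\in X$ with

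$$\begin{aligned}\xi&\in\partial G(x)+\tfrac\varphi t(x-\tilde x)+(A-W)^*\tilde y+W^*y,\\ 0&\in\partial F^*(y)+\tfrac\psi t(y-\tilde y)-Ax.\end{aligned}\tag{6}$$

For $\xi=0$ these are the fixed point conditions of (2), with $W$ in place of $V$, for the functions
$$\tilde G=G+\tfrac{\varphi}{2t}\|\cdot-\tilde x\|^2+\langle(A-W)^*\tilde y,\cdot\rangle,\qquad \tilde F^*=F^*+\tfrac\psi{2t}\|\cdot-\tilde y\|^2.$$
Their strong convexity constants are $m_1=\gamma_G+\varphi/t$ and $m_2=\gamma_{F^*}+\psi/t$. We put $m=\sqrt{m_1m_2}$ and $\Sigma=\operatorname{diag}(m_1I,m_2I)$.

Given (6), the single product $A^*y$ yields a residual of the original problem:

$$r:=t^{-1}Z(\tilde u-u)+(e+\xi,0)\in H(u),\qquad e:=(A-W)^*(y-\tilde y).\tag{7}$$

### 2.2 Test operators and step lengths

As in [3, 19], we measure the error with growing test operators $Z_k=\operatorname{diag}(\varphi_kI,\psi_kI)$. Let $Z_0=\Gamma/R^2$ in setting (a) and $Z_0=\operatorname{diag}(R_x^{-2}I,R_y^{-2}I)$ otherwise. Define $t_k>0$ and $Z_{k+1}$ by

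$$\delta^2t_k^2=(\varphi_k+2\gamma_Gt_k)\psi_k,\qquad Z_{k+1}=Z_k+2t_k\Gamma,\tag{8}$$

and put
$$\mathcal E_N=\big(\varphi_N+\gamma_G^2\psi_N/\delta^2\big)^{-1/2}.$$

**Lemma 2.1.** *The value stated in Theorem 1.2 is $\sqrt{\gamma_G}\,\mathcal E_N$ in setting (a) and $\mathcal E_N$ in setting (b).*

*Proof.* In (a) we have $Z_k=\nu_k\Gamma$ with $\nu_{k+1}-\nu_k=2t_k=\frac{2\gamma}\delta\sqrt{\nu_k\nu_{k+1}}$. Since $\rho^{-1}-\rho=2\gamma/\delta$, this gives $\nu_k=\rho^{-2k}R^{-2}$ and the claim.

In (b), $\psi_k$ is constant. With $\kappa=\gamma_G/(\delta R_y)$, equation (8) reads $\varphi_{k+1}-\varphi_k=2\kappa\sqrt{\varphi_{k+1}}$. Thus $\sqrt{\varphi_{k+1}}=\kappa+\mathcal E_k^{-1}$, and $(\kappa\mathcal E_k)^{-1}$ has the initial value and the recursion of $\theta_k$. ∎

### 2.3 Technical estimates

The inner problems need not satisfy the condition of [3], so we give a separate estimate. It only involves the mismatch along the iterates, which will matter for Theorem 1.3.

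**Lemma 2.2.** *Let $\|A\|,\|W\|\le L$, $0<\eta\le1$, and*
$$\lambda=(16+2L/m)^{-1},\qquad K=1+\Big\lceil\frac{10}\lambda\log\frac{26}{\eta\lambda^2}\Big\rceil.$$
*Run $K$ steps of (2) for $\tilde G,\tilde F^*,W$ from $u^0=\tilde u$, with $\tau=\lambda/m_1$, $\sigma=\lambda/m_2$ and $\omega=1$. Put*
$$x=x^K,\qquad y=\operatorname{prox}_{(t/\psi)F^*}\big(\tilde y+\tfrac t\psi Ax\big).$$
*Then (6) holds with a $\xi$ that can be computed without further products with $A^*$. If*

$$\|(A-W)(x^{i+1}-x^i)\|\le\sqrt2\,m\,\|x^{i+1}-x^i\|\quad\text{for }0\le i<K,\tag{9}$$

*then*

$$\|\xi\|\le\eta\sqrt{m_1}\,\|u-\tilde u\|_\Sigma.\tag{10}$$

*Proof.* We pass to the variables $\sqrt{m_1}\,x$ and $\sqrt{m_2}\,y$, which divides $A$, $W$ and $L$ by $m$. So we may assume $m_1=m_2=1$ and $\tau=\sigma=\lambda$, where $\lambda L\le\frac12$ and $\lambda\le\frac1{16}$.

Write $v^i=(a^i,b^i)=u^{i+1}-u^i$. The last step of (2) shows that
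$$\zeta:=-\lambda^{-1}v^{K-1}+(W^*b^{K-1},Aa^{K-1})\in\big(\partial\tilde G(x^K)+W^*y^K,\ \partial\tilde F^*(y^K)-Ax^K\big).$$
Hence (6) holds with $\xi=\zeta_x+W^*(y-y^K)$. Using strong monotonicity of $\partial\tilde F^*$ for the second bound, we get

$$\lambda\|\zeta\|\le\tfrac32\|v^{K-1}\|,\qquad\|y-y^K\|\le\|\zeta\|,\qquad\|\xi\|\le(1+L)\|\zeta\|.\tag{11}$$

Let $T=\begin{pmatrix}I&-\lambda A^*\\-\lambda A&I\end{pmatrix}$, so that $\frac12I\le T\le\frac32I$. Strong monotonicity, applied to two consecutive steps, gives
$$\begin{aligned}\langle a^i-a^{i+1}-\lambda W^*b^i,a^{i+1}\rangle&\ge\lambda\|a^{i+1}\|^2,\\ \langle b^i-b^{i+1}+\lambda A(2a^{i+1}-a^i),b^{i+1}\rangle&\ge\lambda\|b^{i+1}\|^2.\end{aligned}$$
The sum of these inequalities is
$$\langle T(v^i-v^{i+1}),v^{i+1}\rangle+\lambda\langle b^i,(A-W)a^{i+1}\rangle\ge\lambda\|v^{i+1}\|^2.$$
By (9), the bound $\|b^i\|\le\|b^{i+1}\|+\|v^i-v^{i+1}\|$ and Young's inequality,
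$$2\lambda\langle b^i,(A-W)a^{i+1}\rangle\le(\sqrt2\lambda+4\lambda^2)\|v^{i+1}\|^2+\tfrac12\|v^i-v^{i+1}\|^2.$$
It follows that
$$\|v^i\|_T^2-\|v^{i+1}\|_T^2\ge\lambda(2-\sqrt2-4\lambda)\|v^{i+1}\|^2\ge\tfrac{2\lambda}9\|v^{i+1}\|_T^2.$$
Since $1+2\lambda/9\ge e^{\lambda/5}$, we obtain $\|v^{K-1}\|\le\sqrt3\,e^{-\lambda(K-1)/10}\|v^0\|$.

To bound $v^0$, put $\beta=\|u^K-\tilde u\|+\lambda\|\zeta\|$ and note that
$$x^K=\operatorname{prox}_{\lambda\tilde G}(x^K-\lambda W^*y^K+\lambda\zeta_x),\qquad y^K=\operatorname{prox}_{\lambda\tilde F^*}(y^K+\lambda Ax^K+\lambda\zeta_y).$$
We compare this with the first step of (2). Nonexpansiveness gives $\|x^1-x^K\|\le\frac32\beta$ and $\|y^1-y^K\|\le3\beta$, so $\|v^0\|\le5\beta$. Therefore
$$\lambda\|\zeta\|\le13e^{-\lambda(K-1)/10}\beta\le\tfrac12\eta\lambda^2\beta,$$
which implies $\|\zeta\|\le\eta\lambda\|u^K-\tilde u\|$. Now (11) gives $\|u^K-\tilde u\|\le2\|u-\tilde u\|$, and (10) follows because $2(1+L)\lambda\le1$. ∎

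**Lemma 2.3.** *Let $r=t^{-1}Z(\tilde u-u)+(g,0)$ with $\sqrt\psi\,\|g\|\le\delta\|\tilde u-u\|_Z$. Then for every $u'$,*

$$2t\langle r,u-u'\rangle+\|u-u'\|_Z^2-2t\langle g,x-x'\rangle+\frac{\psi}{\delta^2}\|g\|^2\le\|\tilde u-u'\|_Z^2.\tag{12}$$

*Proof.* Insert $2\langle Z(\tilde u-u),u-u'\rangle=\|\tilde u-u'\|_Z^2-\|u-u'\|_Z^2-\|\tilde u-u\|_Z^2$ and use the bound on $g$. ∎

## 3 Convergence rates

### 3.1 Mismatch bounded in norm

**Method 1.** Start with $\tilde u_0=0$. For $k=0,\dots,N-1$:

1. Compute $u_k$ and $\xi_k$ by Lemma 2.2 with $(\tilde u,Z,t,W)=(\tilde u_k,Z_k,t_k,V)$.
2. Evaluate $A^*y_k$ and set
$$g_k=E^*(y_k-\tilde y_k)+\xi_k,\qquad\tilde u_{k+1}=\Big(x_k-\frac{t_k}{\varphi_{k+1}}g_k,\ y_k\Big).$$

Finally, carry out step 1 for $k=N$. In settings (a) and (b), do so with $t=\gamma_G\psi_N/\delta^2$ and return $x_N$. In setting (c), use $t=t_N$ and return the mean of $x_0,\dots,x_N$.

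Since $\tilde y_0=0$ and $\tilde y_{k+1}=y_k$, the vector $E^*\tilde y_k$ is known when it is needed. So the method uses $N$ exact adjoints. It stores a fixed number of vectors and never applies $V$ itself.

**Theorem 3.1.** *Let $\|E\|\le(1-\epsilon)\delta$ with $0<\epsilon<1$. In each inner problem choose $\eta$ so that $\eta^2m_1\psi\,\Sigma\le\epsilon^2\delta^2Z$. Then the error of Method 1 is at most the value in Theorem 1.2.*

*Proof.* For $t=t_k$, equation (8) gives $m^2\ge(\varphi_k+\gamma_Gt_k)\psi_k/t_k^2\ge\delta^2/2$. For $t=\gamma_G\psi_N/\delta^2$ we have $m^2\ge\gamma_G\psi_N/t=\delta^2$. So (9) always holds.

By (10), $\sqrt{\psi_k}\|\xi_k\|\le\epsilon\delta\|u_k-\tilde u_k\|_{Z_k}$. Together with (7) and the bound on $\|E\|$, this shows that Lemma 2.3 applies with $g=g_k$ for all $k\le N$. Here $g_N$ and $\tilde u_{N+1}$ are only used in the analysis.

Consider (a) and (b). For $k<N$ we have $\psi_k/\delta^2=t_k^2/\varphi_{k+1}$. Take $u'=u^*$ in (12), use (4) and complete the square:
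$$\|\tilde u_{k+1}-u^*\|_{Z_{k+1}}^2\le\|\tilde u_k-u^*\|_{Z_k}^2\le\dots\le\|u^*\|^2_{Z_0}\le1.$$
In the last step, the two terms of (12) that contain $g$ add up to at least
$$-\frac{t^2\delta^2}{\psi_N}\|x_N-x^*\|^2=-t\gamma_G\|x_N-x^*\|^2.$$
Thus $(\varphi_N+t\gamma_G)\|x_N-x^*\|^2\le1$, that is, $\|x_N-x^*\|\le\mathcal E_N$. Lemma 2.1 gives the claim.

In (c) we have $Z_k=Z_0$ and $t_k=t=(\delta R_xR_y)^{-1}$. Completing the same square yields
$$2t\langle r_k,u_k-u'\rangle\le\|\tilde u_k-u'\|_{Z_0}^2-\|\tilde u_{k+1}-u'\|_{Z_0}^2.$$
Sum over $k=0,\dots,N$ and apply (5), where $\|u'\|_{Z_0}^2\le2$. ∎

If $\|E\|\le\delta$, we apply the theorem with $\delta/(1-\epsilon)$ in place of $\delta$. The values are continuous in $\delta$, so letting $\epsilon\to0$ proves the upper bounds in Theorem 1.2.

The number of cheap steps is moderate as well. In setting (a), every inner problem has $m\ge\sqrt{\gamma^2+\delta^2}$ and admits $\eta=\epsilon\delta/m$. For $\gamma\le\delta\le L$ and fixed $\epsilon$, the relative error $\varepsilon\le\frac12$ therefore takes
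$$O\Big(\frac L\gamma\log\frac1\varepsilon\,\log\frac{2L}\gamma\Big)$$
steps of (2). Up to the last factor, this is the bound for the matched method in [1].

### 3.2 Mismatch with decaying singular values

We now assume only (3). The substitution $(x,y)\mapsto(cx,y/c)$ leaves $A$ and $V$ unchanged. So we may assume $\Gamma=\gamma I$ in setting (a) and $R_x=R_y$ in setting (c).

All inner problems use $Z=I$ and $t=1/(m-\gamma)$, where $m=\sqrt{\gamma^2+\delta^2}$. Then $m_1=m_2=m$, and (10) reads $\|\xi\|\le\eta m\|u-\tilde u\|$.

We store orthogonal projections $P$ on $Y$ and $Q$ on $X$, both of finite rank, together with $A^*P$ and $AQ$. We use
$$W=A-(I-P)E(I-Q),\qquad W^*=A^*P+\big[(AQ)^*+(I-Q)V^*\big](I-P).$$
Then $\|W\|\le L$, and applying $W^*$ needs no exact adjoint. Enlarging $Q$ costs only products with $A$.

**Method 2.** Start with $\tilde u_0=0$, $P=0$ and $Q=0$. For $k=0,\dots,N-1$:

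1. Compute $u_k$ and $\xi_k$ by Lemma 2.2 with center $\tilde u_k$. If (10) fails, add the inner iterates $x^0,\dots,x^K$ to the range of $Q$ and repeat this step.
2. Evaluate $A^*y_k$, form $e_k$ and $r_k$ by (7), and set
$$d=\tilde u_k-u_k,\quad z=r_k+2\gamma d,\quad h_k=\frac{2\max\{\langle r_k+\gamma d,d\rangle,0\}}{\|z\|^2},\quad\tilde u_{k+1}=\tilde u_k-h_kz.$$
3. Add $y_k$ to the range of $P$ and $e_k$ to the range of $Q$.

Return $\tilde x_N$ in setting (a), and the mean of the $x_k$ with weights $h_k$ in setting (c).

If $d=0$, then $r_k=0$ and we stop with a solution. Otherwise $z\ne0$, as we show below. The dual part of $z$ is a multiple of $\tilde y_k-y_k$. Hence $\tilde y_k\in\operatorname{ran}P$ throughout, and the term $(A-W)^*\tilde y_k$ in (6) vanishes.

**Lemma 3.2.** *Step 1 is repeated fewer than $N^2$ times in total. Moreover, there are $\delta_k\ge0$ with*
$$\|e_k\|\le\delta_k\|y_k-\tilde y_k\|,\qquad\sum_{k<N}\delta_k\le N\delta.$$

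*Proof.* If (10) fails, then (9) fails for some $i$. Normalizing $(I-Q)(x^{i+1}-x^i)$ gives a unit vector $v$ with $\|Ev\|>\sqrt2\,\delta$. It is orthogonal to the old range of $Q$ and lies in the new one.

So $\ell\ge1$ failures produce $\ell$ orthonormal vectors of this kind. Let $\sigma_1\ge\dots\ge\sigma_\ell$ be the singular values of $E$ restricted to their span. By (3), those with index at most $N$ sum to at most $N\delta$, and the others are at most $\delta$. Thus
$$2\ell\delta^2<\sum_j\sigma_j^2\le N^2\delta^2+\ell\delta^2,$$
and $\ell<N^2$.

With $P$ and $Q$ as in step 2, put $f_k=(I-P)y_k=(I-P)(y_k-\tilde y_k)$. Then $e_k=(I-Q)E^*f_k$. Let $\delta_k=\|e_k\|/\|f_k\|$ if $e_k\ne0$, and $\delta_k=0$ otherwise. By step 3, the $e_k$ are pairwise orthogonal, and so are the $f_k$. Since $\langle Ee_k,f_k\rangle=\|e_k\|^2=\delta_k\|e_k\|\|f_k\|$, condition (3) gives $\sum_k\delta_k\le N\delta$. ∎

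The point of the next proof is that the logarithm of the contraction factor is bounded by a concave function of $\delta_k$. For this reason only the mean of the $\delta_k$ matters.

**Theorem 3.3.** *Assume (3), and let $\eta'=2(N+1)^2\eta\le\frac14$. The error of Method 2 is at most $(1+\eta'\rho^{-2})^N\rho^NR$ in setting (a), and at most $\delta R_xR_y/((1-2\eta')N)$ in setting (c).*

*Proof.* For any $u'$ and $v=\tilde u_k-u'$, expanding $u_k-u'=v-d$ gives
$$\langle r_k,u_k-u'\rangle-\gamma\|u_k-u'\|^2=\langle z,v\rangle-\langle r_k+\gamma d,d\rangle-\gamma\|v\|^2.$$
Since $h_k^2\|z\|^2=2h_k\langle r_k+\gamma d,d\rangle$, we obtain

$$\|\tilde u_{k+1}-u'\|^2=(1-2\gamma h_k)\|\tilde u_k-u'\|^2-2h_k\big(\langle r_k,u_k-u'\rangle-\gamma\|u_k-u'\|^2\big).\tag{13}$$

By Lemma 3.2 there is an operator $B(x,y)=(B_0y,0)$ with $Bd=(e_k,0)$ and $\|B\|\le\delta_k\le N\delta$. With $\mu=m+\gamma$, equation (7) becomes
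$$z=(\mu I+B)d+(\xi_k,0).$$
Because $B^2=0$, the inverse of $\mu I+B$ is $C=\mu^{-1}I-\mu^{-2}B$, and $\|C\|\le(N+1)/\mu$. Thus
$$\|d-Cz\|\le(N+1)\eta\|d\|\le\tfrac12\|d\|.$$
This gives $\|d\|\le2(N+1)\|z\|/\mu$. In particular $z\neq0$, and

$$\|d-Cz\|\le\eta'\|z\|/\mu.\tag{14}$$

*Setting (a).* From $\|z\|^2-\|r_k\|^2=4\gamma\langle r_k+\gamma d,d\rangle$ we get $1-2\gamma h_k=\min\{1,\|r_k\|^2/\|z\|^2\}$. By (13) and (4),
$$\|\tilde u_{k+1}-u^*\|\le\frac{\|r_k\|}{\|z\|}\,\|\tilde u_k-u^*\|.$$
We have $r_k=z-2\gamma d$ and $I-2\gamma C=\rho^2(I+2\gamma\delta^{-2}B)$. For $s\ge0$, the matrix $\begin{pmatrix}1&2s\\0&1\end{pmatrix}$ has norm $e^{\operatorname{arsinh}s}$. With (14) and $2\gamma\le\mu$, it follows that
$$\frac{\|r_k\|}{\|z\|}\le(\rho^2+\eta')\exp\operatorname{arsinh}\frac{\gamma\delta_k}{\delta^2}.$$
Since $\operatorname{arsinh}$ is increasing and concave on $[0,\infty)$, Lemma 3.2 yields
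$$\sum_{k<N}\operatorname{arsinh}\frac{\gamma\delta_k}{\delta^2}\le N\operatorname{arsinh}\frac\gamma\delta=-N\log\rho.$$
Multiplying the $N$ factors proves the claim.

*Setting (c).* Now $z=r_k$ and $\mu=\delta$. From (14) and $\langle Bz,z\rangle\le\frac12\delta_k\|z\|^2$ we get
$$h_k\ge\frac{2-2\eta'-\delta_k/\delta}{\delta},\qquad\text{so}\qquad\sum_kh_k\ge\frac{(1-2\eta')N}{\delta}.$$
Summing (13) bounds the numerator in (5) by $\frac12\|u'\|^2\le R_xR_y$. ∎

For small $\eta$, this proves the upper bounds in Theorem 1.3.

## 4 Lower bounds

We hide the solution at the end of a chain in which each link costs one exact adjoint.

Let $n=N+1$ and $X=Y=(\mathbb R^D)^n$. In this section, subscripts on $x$ and $y$ denote blocks. Let $w_0,\dots,w_n\in\mathbb R^D$ be unit vectors, and let $U_1,\dots,U_n$ be matrices with

$$\|U_k\|=1,\qquad U_kw_k=w_{k-1},\qquad U_k^Tw_{k-1}=w_k.\tag{15}$$

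For numbers $c_1,\dots,c_{n-1}$ and $c_0=c_n=0$, put
$$(Vx)_k=-c_{k-1}x_{k-1},\qquad(Ax)_k=\delta U_kx_k-c_{k-1}x_{k-1}.$$
Then $\|E\|=\delta$ and $(A^*y)_k=\delta U_k^Ty_k-c_ky_{k+1}$.

**Lemma 4.1.** *Fix one of the three settings, and let $\mathcal E$ be the value stated in Theorem 1.2. There are numbers $c_k$, independent of $D$, and functions $G,F$, such that the following holds. None of them depends on $U_1,\dots,U_n$ or $w_1,\dots,w_n$. For every choice satisfying (15), the problem belongs to the setting, and every $x$ has error at least*
$$\mathcal E\,\big(1-\sqrt n\,|\langle v,w_n\rangle|\big),$$
*where $v$ is any unit vector with $x_n=\|x_n\|v$.*

*Proof.* We choose $\alpha_k,\beta_k>0$ and put $x_k^*=\alpha_kw_k$ and $y_k^*=-\beta_kw_{k-1}$.

*Settings (a) and (b).* Fix the ratios
$$\alpha_k/\beta_k=\sqrt{\psi_{k-1}/\varphi_k}\quad(k\le N),\qquad\alpha_n/\beta_n=\delta/\gamma_G.$$
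Define
$$p_k=\delta\alpha_k\beta_k+\gamma_{F^*}\beta_k^2,\qquad q_k=\delta\alpha_k\beta_k-\gamma_G\alpha_k^2,\qquad\ell_k=2\sum_{j<k}t_j.$$
Then $q_n=0$ and $Z_k=Z_0+\ell_k\Gamma$. For $k\le N$, the choice of the ratio and (8) give
$$\varphi_k\alpha_k^2+\psi_{k-1}\beta_k^2=2\sqrt{\varphi_k\psi_{k-1}}\,\alpha_k\beta_k=(\ell_k-\ell_{k-1})\delta\alpha_k\beta_k.$$
Equivalently,

$$\varphi_0\alpha_k^2+\psi_0\beta_k^2=\ell_kq_k-\ell_{k-1}p_k.\tag{16}$$

In particular $q_k>0$ for $k\le N$, so we can scale the pairs $(\alpha_k,\beta_k)$ one after another to obtain $p_{k+1}=q_k$. Now (16) telescopes. With $p_n=\gamma_G\alpha_n^2+\gamma_{F^*}\beta_n^2$ we find
$$\|u^*\|_{Z_0}^2=\ell_Np_n+\varphi_0\alpha_n^2+\psi_0\beta_n^2=\varphi_N\alpha_n^2+\psi_N\beta_n^2=\alpha_n^2/\mathcal E_N^2.$$
After a common rescaling, $\|u^*\|_{Z_0}=1$ and $\alpha_n=\mathcal E_N$.

Put $c_k=q_k/(\alpha_k\beta_{k+1})$ for $1\le k\le N$, and
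$$G(x)=\tfrac{\gamma_G}2\|x\|^2,\qquad F^*(y)=\tfrac{\gamma_{F^*}}2\|y\|^2+\tfrac{p_1}{\beta_1}\langle w_0,y_1\rangle.$$
Then
$$c_k\beta_{k+1}=\delta\beta_k-\gamma_G\alpha_k,\qquad c_k\alpha_k=\delta\alpha_{k+1}+\gamma_{F^*}\beta_{k+1},\qquad\delta\beta_n=\gamma_G\alpha_n.$$
Together with $p_1/\beta_1=\delta\alpha_1+\gamma_{F^*}\beta_1$, these are the blocks of the equation $H(u^*)=0$. So $u^*$ is a saddle point, and
$$\|x-x^*\|\ge\|x_n-\alpha_nw_n\|\ge\mathcal E_N\sqrt{1-\langle v,w_n\rangle^2}.$$
Lemma 2.1 gives the claim.

*Setting (c).* Take $\alpha_k=\alpha=R_x/\sqrt n$, $\beta_k=\beta=R_y/\sqrt n$, and $c_k=\delta$ for $1\le k\le N$. Let $G$ be the indicator function of the ball of radius $R_x$, and let
$$F(\zeta)=R_y\|\zeta-(\delta\alpha w_0,0,\dots,0)\|.$$
Then $J(x^*)=0$, $\|y^*\|=R_y$ and $A^*y^*=(0,\dots,0,-\delta\beta w_n)$. For $\|x\|\le R_x$,
$$J(x)\ge\langle A(x-x^*),y^*\rangle=\delta\beta\big(\alpha-\langle x_n,w_n\rangle\big)\ge\delta\alpha\beta\big(1-\sqrt n\,|\langle v,w_n\rangle|\big).$$
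For all other $x$ the error is infinite. ∎

It remains to show that $w_n$ cannot be found. We allow the exact adjoints to come in *batches*, where all vectors of a batch are chosen before any of them is answered.

**Lemma 4.2.** *Fix $w_0$, let $U_1,\dots,U_n$ be independent Haar distributed orthogonal matrices, and put $w_k=U_k^Tw_{k-1}$. Suppose that an algorithm uses at most $M$ products with $A$ or $A^*$, where $1\le M\le D/2$, and that the products with $A^*$ form at most $n-1$ batches. Then any unit vector $v$ it returns satisfies*
$$\mathbb E\langle v,w_n\rangle^2\le4nM/D.$$

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. By adding empty batches, we may assume that there are exactly $n-1$ of them.

Each product reveals one value of every $U_k$ or one value of every $U_k^T$. Let $\mathcal S_k$ be the subspace on which $U_k$ has been revealed so far, and let $\mathcal T_k=U_k\mathcal S_k$. Both have dimension at most $M$.

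Given the history, the $U_k$ are independent, and $U_k$ acts on $\mathcal S_k^\perp$ as a uniformly distributed isometry onto $\mathcal T_k^\perp$. This follows by induction. Indeed, the next query is a function of the history, and conditioning a uniform isometry or its inverse on one value leaves a uniform isometry between the orthogonal complements.

Write $\Pi$ for orthogonal projections, and put
$$\chi_k=\|\Pi_{\mathcal S_k}w_k\|^2=\|\Pi_{\mathcal T_k}w_{k-1}\|^2.$$
Condition on the history and on $U_1,\dots,U_{k-1}$. Then $\Pi_{\mathcal S_k}w_k$ is determined, and $w_k-\Pi_{\mathcal S_k}w_k$ is uniform on a sphere of radius at most one in $\mathcal S_k^\perp$. This space has dimension at least $D/2$. Hence every subspace $\mathcal Z$ determined by the history satisfies

$$\mathbb E\|\Pi_{\mathcal Z}w_k\|^2\le\mathbb E\|\Pi_{\mathcal Z}\Pi_{\mathcal S_k}w_k\|^2+\tfrac2D\,\mathbb E\dim\mathcal Z.\tag{17}$$

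A product with $A$ enlarges $\mathcal S_k$ by at most one orthogonal direction, which is known before the answer. By (17), all such products together increase $\mathbb E\chi_k$ by at most $2M/D$.

Let $\bar\chi_k$ be the expectation of $\chi_k$ just before batch $k$, or at the end if $k=n$. Then $\bar\chi_1\le2M/D$.

For $k\ge2$, the space $\mathcal T_k$ just after batch $k-1$ is determined by the history before that batch. Apply (17) to this space and to $w_{k-1}$. It shows that $\mathbb E\chi_k\le\bar\chi_{k-1}+2M/D$ just after the batch. Only products with $A$ follow until the next batch, so
$$\bar\chi_k\le\bar\chi_{k-1}+4M/D.$$
Thus $\bar\chi_n\le(4n-2)M/D$, and (17) with $\mathcal Z=\mathbb Rv$ finishes the proof. ∎

*Proof of the lower bounds in Theorem 1.2.* By Lemmas 4.1 and 4.2, a method with $N$ exact adjoints has average error at least
$$\mathcal E\,\big(1-2(N+1)\sqrt{M/D}\big).$$
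The bound $L=\max_kc_k+2\delta$ does not depend on $D$, so neither does $M$. Let $D\to\infty$. ∎

The same proof shows that $N$ batches of exact adjoints are no better in the worst case than $N$ single ones.

*Proof of the lower bounds in Theorem 1.3.* Use Lemma 4.1 with $N-1$ in place of $N$, so that $n=N$, and take $U_k=w_{k-1}w_k^T$. Then (15) holds, and $E$ has exactly $N$ nonzero singular values, all equal to $\delta$.

Let $D>nM+1$ and choose the $w_k$ while the deterministic method runs. At the $j$-th product with $A^*$, choose $w_j$ orthogonal to all blocks of all queries so far, including the current one. At the end, choose the remaining $w_k$ orthogonal to all blocks of all queries and to $v$. The vector $w_n$ is among them.

These choices are consistent. Up to the $(j+1)$-st product with $A^*$, not including it, every $U_k$ with $k>j$ contributes zero to every answer. So those answers depend only on $w_0,\dots,w_j$.

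Since $\langle v,w_n\rangle=0$, the error is at least $\delta R_xR_y/N$ in setting (c). In setting (a) it is at least $\delta(\gamma^2+\delta^2)^{-1/2}\rho^{N-1}R\ge\rho^NR$. ∎

## 5 Examples

We evaluate the bounds for the two problem classes in [3]. These are consequences of the theorems, not numerical experiments.

### 5.1 Convex quadratic problems

For $J(x)=\frac\alpha2\|x\|^2+\frac1{2\beta}\|Ax-z\|^2$ we have $\gamma^2=\alpha\beta$. The condition of [3] corresponds to $\delta=\gamma/\sqrt2$, where the optimal error is
$$3^{-1/2}(\sqrt3-\sqrt2)^NR.$$
Every two exact adjoints gain almost one decimal digit. Twelve of them guarantee the error $10^{-6}R$, however large $\|A\|$ is, and eleven do not.

### 5.2 Computerized tomography

In total variation reconstruction, $A$ consists of the projector and the discrete gradient, and only the backprojector is mismatched. The quadratic penalty in [3] makes $G$ strongly convex, and the total variation is smoothed there to make $F^*$ strongly convex too.

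Method 1 needs no such smoothing. By setting (b), its distance to the unsmoothed minimizer is at most $(1+\epsilon)\delta R_y/(\gamma_G(N+1))$ for any prescribed $\epsilon>0$. This has the form of the bias bound in [3], divided by $N+1$.

With smoothing, let $\Delta$ bound the Frobenius norm of the difference of the two projectors. Since $\rho\le\delta/(2\gamma)$, Method 2 reaches the error
$$(1+\epsilon)\Big(\frac{\Delta}{2\gamma\sqrt N}\Big)^NR.$$

## 6 Conclusion

Occasional exact adjoints remove the bias of the mismatched iteration, and they also remove any need for the mismatch to be small. Their optimal number depends on $A-V$ and not on $\|A\|$. Under an operator norm bound we determined the optimal error exactly, including for randomized methods. Under a Schatten norm bound we determined the deterministic number of exact adjoints up to one, in settings (a) and (c).

Both methods need a bound $\delta$, and Method 2 stores a growing set of vectors. We have not determined the optimal randomized error under a Schatten norm bound, nor the analogue of Theorem 1.3 in setting (b).
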